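# Routing at Every Trade-off: Minimax Rates and a Phase Transition at Margin Exponent One

Claude

*Autonomous unpublished manuscript*

## Abstract

Somerstep et al. (2025) give $\{\sum_k \mu_k n^{-\gamma_k/(2\gamma_k+d)}\}^{1+\alpha}$ as the minimax excess risk for routing queries among language models. Here $\mu$ weights the metrics, $\gamma_k$ is the smoothness of metric $k$, and $\alpha$ is a margin exponent. A router should serve every $\mu$, but their lower bound checks the margin condition at one $\mu$ only. We impose it at all $\mu$ and find a phase transition. For $\alpha\le1$ their rate holds. We determine its exact dependence on the number of models, and its counterpart with no assumption on the query distribution. For $\alpha>1$ and unequal smoothness, their rate can be beaten by a power of $n$. We find the true rate up to logarithms for any fixed number $M\ge3$ of models, and attain it with PRUNE, a Penalized Router Using Nested Elimination.

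## 1 Introduction

Large language models (LLMs) differ in accuracy and cost, and the best one to call depends on the query. A *predictive router* learns this choice from queries on which all models have been evaluated (Shnitzer et al., 2023; Hu et al., 2024; Ong et al., 2024). Such data are expensive, so it matters how quickly a router can learn.

Somerstep et al. (2025) study this question for CARROT, a router that estimates each metric and minimizes a weighted sum of the estimates. One set of estimates serves every weight vector $\mu$. Their theorems are accordingly stated for all $\mu$, over a class of distributions written without reference to $\mu$. The class can be read in two ways: the margin condition holds *at the weight being evaluated*, or it holds *at all weights*. Their lower bound addresses only the first reading. In its hard distributions the models differ in a single metric, so the margin condition fails as the weight of that metric tends to zero.

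We treat both readings, with and without a lower bound on the query density. The answers turn out to differ.

**Theorem 1.1 (Theorems 3.5 and 3.6, informal).** *Let $\beta_k=\gamma_k/(2\gamma_k+d)$, and assume the strong density condition.*

1. *If the margin condition holds at $\mu$, or at all weights with $\alpha\le1$, the minimax excess risk with $M$ models is of exact order $\{\sum_k\mu_k\min(1,(\log M)/n)^{\beta_k}\}^{1+\alpha}$.*
2. *If it holds at all weights with $\alpha>1$, and $M\ge3$ is fixed, the minimax excess risk is $\sum_k\mu_kn^{-r_k}$ up to logarithms. The exponents are explicit, and $r_k\ge\beta_k+\alpha\max_l\beta_l$.*

*Both statements have counterparts, with matching lower bounds, for arbitrary query distributions.*

Thus, under the second reading, the lower bound of Somerstep et al. is false when $\alpha>1$ and the $\gamma_k$ differ. Their upper bound is not contradicted, but it is no longer optimal. The reason is that this margin condition forces all metrics to agree on the best model. The smoothest metric then helps with the others.

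### 1.1 Paper Outline

Section 2 sets up the problem and our estimator. Section 3 gives the assumptions, the lower bound and the upper bound. Section 4 works through numerical cases, and Section 5 lists what remains open. The proofs are in Appendix A.

### 1.2 Related literature

**Minimax studies in non-parametric classification.** Audibert and Tsybakov (2007) found the binary rates with and without a density lower bound. In the latter case they used a hybrid of plug-in and empirical risk minimization. Reeve and Brown (2017) treat multiclass cost-sensitive problems with a fixed cost matrix. For nearest neighbors, with smoothness at most one and a density bounded below, Puchkin and Spokoiny (2020) give an upper bound with $(\log M)/n$ in place of $1/n$. They and Gadat et al. (2016) also study densities that approach zero. These works have a single objective. Our first result covers any smoothness and several metrics, and has a matching lower bound in $M$.

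**Uniform margins and shared decisions.** A margin condition at all thresholds appears in bipartite ranking, where its exponent is restricted to at most one (Clémençon and Robbiano, 2011). Lemma 3.4 is an analogue of that restriction. Cai and Wei (2021) and Liu et al. (2020) study transfer between two problems with the same Bayes classifier, assuming a relation between their signal strengths. No such relation is available here.

**Tools.** Choosing linear weights to minimize a bound on bias and noise goes back to Sacks and Ylvisaker (1978) and Donoho (1994). We analyze these weights with barycentric spanners (Awerbuch and Kleinberg, 2008). PRUNE selects by penalized pairwise comparisons, in the spirit of Birgé (2006) and Goldenshluger and Lepski (2011), and its analysis uses chaining. Our lower bounds start from the bump construction of Audibert and Tsybakov.

## 2 Routing Problem and Plug-in Approach

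### 2.1 Notation and preliminaries

There are $M\ge2$ models and $K$ metrics, and smaller values are better. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$, where $X\in[0,1]^d$ and $Y\in\mathbb R^{M\times K}$. Put $\Phi(x)=\mathbb E[Y\mid X=x]$.

The first $K_1\ge1$ metrics must be learned. For $k>K_1$ we have $Y_{m,k}=\Phi_{m,k}(X)$, and these functions are given to the algorithm. They are part of $P$, so worst cases range over them too.

We write $\|\cdot\|$ for the sup norm and $\mathcal B(x,r)$ for its closed balls. Ties are broken by the smallest index.

### 2.2 The Routing Problem

For $\mu$ in the simplex $\Delta^{K-1}$, define the risk and the gap of model $m$ by
$$\eta_{\mu,m}(x)=\sum_k\mu_k\Phi_{m,k}(x),\qquad \delta_{\mu,m}(x)=\eta_{\mu,m}(x)-\min_{m'}\eta_{\mu,m'}(x).$$
Let $S_\mu(x)$ be the set of models with zero gap. The *margin* $\Delta_\mu(x)$ is the smallest positive gap, or $0$ if all models tie. When $\mu$ is the $k$-th vertex of the simplex we write $\delta_{k,m}$, $S_k$ and $\Delta_k$.

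A router $g:[0,1]^d\to[M]$ has excess risk $\mathcal E_P(\mu,g)=\int\delta_{\mu,g(x)}(x)\,dP_X(x)$. The minimax excess risk over a class $\mathcal P$ is
$$\mathfrak M_n(\mathcal P,\mu)=\inf_{\hat g}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\mu,\hat g).$$

### 2.3 Plug-In Approach

Let $\gamma_k$ and $L$ be the smoothness parameters of Assumption 3.1. For $k\le K_1$ and a query $x$, consider all $v\in\mathbb R^n$ such that $\sum_iv_iq(X_i)=q(x)$ for every polynomial $q$ of degree at most $\lfloor\gamma_k\rfloor$. Among them, minimize the convex function
$$L\sum_i|v_i|\,\|X_i-x\|^{\gamma_k}+\sqrt{\log M}\,\|v\|_2 .\tag{1}$$
If the minimum is at most $1$, call it $s_k(x)$, and let $\hat\Phi_{m,k}(x)$ be $\sum_iv_i[Y_i]_{m,k}$ clipped to $[0,1]$. Otherwise, or if no $v$ is feasible, set $s_k(x)=1$ and $\hat\Phi_{m,k}(x)=1/2$. For known metrics set $\hat\Phi_{m,k}=\Phi_{m,k}$.

> **Two plug-in routers.**
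> 1. CARROT with these estimates: $\hat g_\mu(x)=\arg\min_m\sum_k\mu_k\hat\Phi_{m,k}(x)$.
> 2. The precision-weighted router, for $K_1=K$: $\tilde g(x)=\arg\min_m\sum_k\hat\Phi_{m,k}(x)/s_k(x)$.

Neither router uses $\alpha$ or any knowledge of $P_X$.

## 3 Statistical efficiency at every trade-off

### 3.1 Technical Assumptions

**Assumption 3.1 (Noise and smoothness).** All $\Phi_{m,k}$ take values in $[0,1]$, and $\mathbb E[e^{u(Y_{m,k}-\Phi_{m,k}(X))}\mid X]\le e^{u^2/2}$ for all $u$. For $k\le K_1$, each $\phi=\Phi_{m,k}$ is $(\gamma_k,L)$-Hölder. That is, for every $x\in[0,1]^d$ there is a polynomial $T_x$ of degree at most $\lfloor\gamma_k\rfloor$ with $|\phi(y)-T_x(y)|\le L\|y-x\|^{\gamma_k}$ on $[0,1]^d$.

The entries of $Y$ may be dependent. A bar marks a fixed learned metric of largest smoothness, as in $\bar\gamma=\max_k\gamma_k$, $\bar\Delta$ and $\bar s$.

**Assumption 3.2 (Margin condition at $\mu$).** For fixed $\alpha,K_\alpha>0$ and all $t>0$, $P_X\{0<\Delta_\mu\le t\}\le K_\alpha t^\alpha$.

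**Assumption 3.3 (Design).** We consider two cases, indexed by $\theta$.

- *Strong density ($\theta=0$).* $P_X$ has a density in $[p_{\min},p_{\max}]$ on its support, with $p_{\min}>0$. The support is $(c_0,r_0)$-regular: it fills at least a fraction $c_0$ of $\mathcal B(x,r)$ whenever it contains $x$ and $r\le r_0$. In this case we also assume $\alpha\bar\gamma\le d$.
- *Arbitrary design ($\theta=1$).* There is no condition on $P_X$ or on $\alpha\bar\gamma$.

Let $\mathcal P_\mu$ be the class defined by these three assumptions, and let $\mathcal P_{\rm all}=\bigcap_\mu\mathcal P_\mu$. Constants $c,C$ depend on $d$, $K$ and the parameters in the assumptions, but never on $n$, $M$, $\mu$ or $P$. Constants $C_M$ may also depend on $M$.

The lower bounds need the classes to be rich enough. For them we take $r_0\le1$, $c_0$ and $p_{\min}$ small enough, and $p_{\max}$ and $K_\alpha$ large enough, in terms of $d,K,\alpha,L$ and the $\gamma_k$.

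The next lemma is the source of the phase transition.

**Lemma 3.4.** *If $\alpha>1$ and $P\in\mathcal P_{\rm all}$, then $S_1(X)=\dots=S_K(X)=:S(X)$ almost surely. Consequently $\delta_{\mu,m}(X)=\sum_k\mu_k\delta_{k,m}(X)$ for all $\mu$ and $m$.*

If some metric is known, routing by that metric then has zero excess risk. For $\mathcal P_{\rm all}$ with $\alpha>1$, only the case $K_1=K$ remains.

**The first rate.** Put $N=n/\log M$, $\beta_k=\gamma_k/(2\gamma_k+d)$, and
$$a_k(w)=\min\{1,(Nw^\theta)^{-\beta_k}\},\qquad t_k=\min\big\{\mu_k,\ (\mu_kN^{-\beta_k})^{1/(1+\theta\alpha\beta_k)}\big\},\qquad t(\mu)=\sum_{k\le K_1}t_k .$$
For $\mu_k>0$ we have $t_k=\mu_ka_k(t_k^\alpha)$. When $\theta=0$ we write simply $a_k$, and $t(\mu)=\sum_{k\le K_1}\mu_ka_k$.

**The second rate.** Put $b=\alpha\bar\gamma$. Let $D=d-\alpha\min(\bar\gamma,1)$ if $\theta=0$, and $D=d$ if $\theta=1$. For $\theta=0$ define
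$$r_k=\begin{cases}\max\Big\{\beta_k+\alpha\bar\beta,\ \ \beta_k+\dfrac{b\,(1-2\beta_k)}{b+D}\Big\}&\text{if }b\le D,\\[3mm]\max\Big\{\beta_k+\alpha\bar\beta,\ \ \dfrac12+\dfrac{b-D}{2(2\bar\gamma+d)}\Big\}&\text{if }b\ge D.\end{cases}\tag{2}$$
For $\theta=1$ define
$$r_k=\frac{\gamma_k+b}{2\gamma_k+b+d}\ \text{ if }b\le d,\qquad r_k=\frac{\bar\gamma+b}{2\bar\gamma+b+d}\ \text{ if }b\ge d.\tag{3}$$

### 3.2 The lower bound

**Theorem 3.5 (Lower bound).** *Let $\theta\in\{0,1\}$, $n\ge1$, $M\ge2$ and $\mu\in\Delta^{K-1}$.*

*(a) For every $\alpha$, $\ \mathfrak M_n(\mathcal P_\mu,\mu)\ge c\,t(\mu)^{1+\alpha}$. If $\alpha\le1$, then also $\mathfrak M_n(\mathcal P_{\rm all},\mu)\ge c\,t(\mu)^{1+\alpha}$.*

*(b) Let $\alpha>1$ and $K_1=K$. If $M\ge3$, or $\bar\gamma\le1$, or $\theta=1$, then*
$$\mathfrak M_n(\mathcal P_{\rm all},\mu)\ge c\sum_k\mu_kn^{-r_k}.$$

The difficulty is to satisfy the margin condition at the weights that are not being evaluated. In (a) we add a *guard* model, which takes over as the weight of the hard metric decreases. Its switching point is spread continuously over the queries. The hardest case of (b) places the difficult queries along a Cantor set of dimension $d-\alpha$.

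### 3.3 The upper bound

For $\alpha>1$ we use the following router, defined fully in Appendix A.4.

> **PRUNE.**
> 1. On half of the data, discard at each query the models that are clearly suboptimal in some metric.
> 2. Form a finite family of schedules that discard further models at dyadic scales $2^{-j}$, using polynomials on $O(2^{jD})$ cubes.
> 3. On the other half, select the schedule that does best in penalized pairwise comparisons across all metrics. Route to a surviving model.

**Theorem 3.6 (Upper bound).** *Let $\theta\in\{0,1\}$, $n\ge1$, $M\ge2$ and $\mu\in\Delta^{K-1}$.*

*(a) For every $\alpha$, $\ \sup_{P\in\mathcal P_\mu}\mathbb E\,\mathcal E_P(\mu,\hat g_\mu)\le C\,t(\mu)^{1+\alpha}$.*

*(b) Let $\alpha>1$ and $K_1=K$. The router PRUNE does not depend on $\mu$, and*
$$\sup_{P\in\mathcal P_{\rm all}}\mathbb E\,\mathcal E_P(\mu,\hat g_{\rm PRUNE})\le C_M(\log 2n)^{C}\sum_k\mu_kn^{-r_k}.$$

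*(c) Let $\alpha>1$, $K_1=K$ and $\theta=0$. Then $\ \sup_{P\in\mathcal P_{\rm all}}\mathbb E\,\mathcal E_P(\mu,\tilde g)\le C\,\bar a^{\,\alpha}\sum_k\mu_ka_k$.*

**Remark 3.7 (Rate efficient routers).** The two parts (a) match up to constants, jointly in $n$, $M$ and $\mu$. The same plug-in router is optimal for both designs. For $\theta=0$ and fixed $M$ we recover the rate of Somerstep et al., whose upper bound proof carries a factor $M$. For $\theta=1$ and $K=1$ we recover the exponent $(1+\alpha)\gamma/((2+\alpha)\gamma+d)$ of Audibert and Tsybakov, with a pure plug-in rule.

**Remark 3.8 (The phase transition).** Let $\theta=0$ and $\gamma_k<\bar\gamma$. Over $\mathcal P_{\rm all}$, the exponent of metric $k$ is $2\beta_k$ at $\alpha=1$, and it exceeds $\beta_k+\bar\beta$ for every $\alpha>1$. So it jumps at $\alpha=1$. Part (c) alone shows this.

## 4 Routing in numerical case-studies

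Take strong density, $d=10$, $\alpha=2$, $M\ge3$, two learned metrics and $\mu=(1/2,1/2)$. Each row below satisfies the restrictions $\alpha<d$ and $\alpha\gamma_k<d$ of Somerstep et al. An entry $r$ stands for the rate $n^{-r}$.

| $(\gamma_1,\gamma_2)$ | Somerstep et al. | Bound for $\tilde g$ | Minimax over $\mathcal P_{\rm all}$ |
|---|---|---|---|
| $(1/2,\ 1)$ | $3/22$ | $7/33$ | $5/22$ |
| $(1,\ 3)$ | $1/4$ | $11/24$ | $11/24$ |
| $(1/2,\ 9/2)$ | $3/22$ | $217/418$ | $10/19$ |

Each of the three expressions in (2) is active in one row. In the second row the simple router $\tilde g$ is optimal, with no logarithmic loss. In the third, an exponent below $1/7$ becomes one above $1/2$.

If $\bar\gamma\le1$ and $\alpha\bar\gamma\ge d/2$, then (2) gives $r_k=(1+\alpha)\bar\beta$ for every $k$. Each metric, however rough, is then served at the rate of the smoothest.

## 5 Discussion

By Lemma 3.4, a real trade-off between metrics is compatible with a margin condition at all weights only if $\alpha\le1$. In that range the plug-in approach is optimal up to constants, and $M$ models cost exactly a factor $\log M$ in sample size.

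For $\alpha>1$ two gaps remain. We have not determined the logarithmic factors or the dependence on $M$. Also, when $M=2$, $\theta=0$ and $\bar\gamma>1$, our upper bounds hold but we do not prove a matching lower bound, because our construction uses a third model. Finally, PRUNE needs the class parameters and an exhaustive search, so an efficient adaptive version would be of interest.

## A Supplementary definitions, results and proofs

We use three elementary facts.

**(F1)** For each degree bound and $\varepsilon>0$ there is $c>0$ such that, for every nonzero polynomial $q$ and cube $B$, the set $\{|q|\le c\sup_B|q|\}$ fills at most a fraction $\varepsilon$ of $B$. Otherwise, rescaling and compactness would give a nonzero polynomial that vanishes on a set of positive measure.

**(F2)** The polynomials $T_x$ are bounded by $1+L$ on $[0,1]^d$, so their coefficients are bounded. Hence $|\Phi_{m,k}(x)-\Phi_{m,k}(y)|\le C\|x-y\|^{\min(\gamma_k,1)}$ for $k\le K_1$.

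**(F3)** If all derivatives of $\phi$ of order $j\le\lfloor\gamma\rfloor+1$ are bounded by $\kappa h^{\gamma-j}$, then $\phi$ is $(\gamma,C\kappa)$-Hölder. Use Taylor's theorem at distances below $h$, and bound each term separately at larger distances.

### A.1 Learning the risk functions

Define
$$\xi(x)=\max\Big\{1,\ \max_{m,\,k\le K_1}\frac{|\hat\Phi_{m,k}(x)-\Phi_{m,k}(x)|}{s_k(x)}\Big\},\qquad e_k=\min(1,\xi s_k).$$
Then $e_k\ge s_k$, and $e_k$ bounds the estimation error in metric $k$ for every model. Below, $X$ is a new query independent of the data.

**Lemma A.1.**

1. *$\mathbb P\{\xi(x)>u\mid X_1,\dots,X_n\}\le Ce^{-cu^2}$ for all $x$ and $u>0$.*
2. *For any design, $\mathbb P\{e_k(X)>t\}\le C/(Nt^{1/\beta_k})$. Hence, if $\theta=1$, then $\mathbb E(e_k(X)-a_k(w))_+\le Cw\,a_k(w)$ for all $w>0$.*
3. *If $\theta=0$ and $x$ is in the support, then $\mathbb P\{s_k(x)>Ca_k\}\le C\exp(-cN^{2\beta_k})$. Hence $\mathbb E(\xi(x)s_k(x))^q\le C_qa_k^q$ for every $q\ge1$.*

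*Proof.* (1) In the fallback case the error is at most $s_k(x)=1$. Otherwise the weights reproduce $T_x$, so the bias is at most $s_k(x)$. The noise is sub-Gaussian with parameter $\|v\|_2\le s_k(x)/\sqrt{\log M}$. For $u\ge2$, a union bound gives
$$\mathbb P\{\xi>1+u\mid X_1,\dots,X_n\}\le2KM^{1-u^2/2}\le2K\,2^{-u^2/4}.$$

(2) Let $p$ be the dimension of the polynomial space, and let $0<t<1$. Partition $[0,1]^d$ into at most $Ct^{-d/\gamma_k}$ cubes of side $h$, where $Lph^{\gamma_k}\le t/2$. Put $r=\lceil4pt^{-2}\log M\rceil$.

Represent each of the $n+1$ points $X_1,\dots,X_n,X$ by its vector of monomials in $\mathbb R^p$. In each cube, choose among the remaining vectors a basis of their span with maximal volume, and remove it. Do this $r$ times, or until no points remain.

By Cramer's rule, a point that is never removed is a combination of each of the $r$ bases, with coefficients in $[-1,1]$. Averaging these representations gives feasible weights on other points of its cube, with $\|v\|_1\le p$ and $\|v\|_2^2\le p/r$. For these weights, (1) is at most $t$.

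So at most $Ct^{-d/\gamma_k}pr\le Ct^{-1/\beta_k}\log M$ of the points have $s_k>t$, when $s_k$ is computed from the other $n$. Exchangeability gives $\mathbb P\{s_k(X)>t\}\le C/(Nt^{1/\beta_k})$, which is trivial for $t\ge1$. By part 1,
$$\mathbb P\{\xi s_k>t\}\le C\,\mathbb Ee^{-ct^2/s_k^2}=C\int_0^\infty2cu\,e^{-cu^2}\,\mathbb P\{s_k>t/u\}\,du\le\frac{C}{Nt^{1/\beta_k}}.$$
If $a_k(w)<1$, integrate this bound over $t>a_k(w)$ to get the last claim. If $a_k(w)=1$, its left side is zero.

(3) The claim is trivial for bounded $N$, so assume $h=N^{-1/(2\gamma_k+d)}\le\min(r_0,1)$. Let $z_i$ be the vector of monomials of $(X_i-x)/h$ if $X_i\in\mathcal B(x,h)$, and zero otherwise. Regularity and (F1) with $\varepsilon=c_0/2$ give $\mathbb Ez_iz_i^\top\succeq ch^dI$.

Apply Bernstein's inequality entrywise. With probability at least $1-Ce^{-cnh^d}$, the matrix $Q=\sum_iz_iz_i^\top$ satisfies $Q\succeq cnh^dI$, and at most $Cnh^d$ of the $z_i$ are nonzero. Let $z_0$ be the monomial vector of $0$. The weights $v_i=z_0^\top Q^{-1}z_i$ are then feasible, with $|v_i|\le C/(nh^d)$. Thus
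$$s_k(x)\le C\big(h^{\gamma_k}+\sqrt{\log M/(nh^d)}\big)\le Ca_k.$$
Finally, $nh^d=N^{2\beta_k}\log M$. The moment bound follows from $s_k\le1$ and part 1. ∎

### A.2 Additional lemmas

*Proof of Lemma 3.4.* Fix metrics $k$ and $l$, and let $\nu(s)$, $s\in[0,1]$, be the segment joining their vertices. Let $E_t$ be the set of $x$ at which some model has gap $0$ at one endpoint and gap at least $t$ at the other. That gap is $2$-Lipschitz in $s$. It therefore lies in $(0,t]$ for a set of $s$ of measure at least $t/2$, and there $0<\Delta_{\nu(s)}(x)\le t$. By Fubini's theorem,
$$\tfrac t2P_X(E_t)\le\int_0^1P_X\{0<\Delta_{\nu(s)}\le t\}\,ds\le K_\alpha t^\alpha .$$
As $t\downarrow0$, the sets $E_t$ increase to $\{S_k\ne S_l\}$. Since $\alpha>1$, this set is null. A model optimal in every metric is optimal for every $\mu$, which gives the formula for the gaps. ∎

Next we give a variational form of the second rate. Put
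$$U_k(h)=h^b\min\{1,(nh^{\theta b})^{-\beta_k}\},\qquad V(h)=\sqrt{h^{b-D}/n},\qquad \bar h=n^{-1/(2\bar\gamma+d+\theta b)}.$$
Informally, the queries that the smoothest metric leaves undecided at scale $h$ have mass $h^b$. Routing them by regression costs $U_k(h)$, while learning $h^{-D}$ separate decisions for them costs $V(h)$.

Let $h_k^\star=n^{-(1-2\beta_k)/(b+D)}$ if $\theta=0$, and $h_k^\star=n^{-1/(2\gamma_k+d+b)}$ if $\theta=1$.

**Lemma A.2.** *We have $V(h)\le U_k(h)$ exactly when $h\ge h_k^\star$. Moreover,*
$$R_k:=\max_{0<h\le\bar h}\min\{U_k(h),V(h)\}=n^{-r_k}\ge1/n.$$
*The maximum is attained at $\min(h_k^\star,\bar h)$ if $b\le D$, and at $\bar h$ if $b\ge D$.*

*Proof.* Since $\beta_k<1/2$ and $D\ge0$, both $U_k$ and $U_k/V$ are strictly increasing. Substitution gives $U_k(h_k^\star)=V(h_k^\star)$. The function $V$ is nonincreasing if $b\le D$ and nondecreasing if $b\ge D$. This locates the maximum. Evaluating there gives (2) and (3), whose entries are all at most $1$. ∎

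The last lemma shows that $O(h^{-D})$ decisions suffice at scale $h$. Put $\epsilon_j=2L\,2^{-j\bar\gamma}$.

**Lemma A.3.** *There are constants $\Lambda\ge4$ and $C_1\ge2^d$ with the following property. For $P\in\mathcal P_{\rm all}$ and $j\ge2$, at most $C_12^{jD}$ dyadic cubes of side $2^{-j}$ contain a support point $x$ such that*
$$\Lambda\epsilon_j<\bar\delta_m(x)\le\Lambda\epsilon_{j-1}\quad\text{for some }m.$$

*Proof.* Put $h=2^{-j}$. The claim is trivial if $\theta=1$ or $h>r_0$. Otherwise take such $x$ and $m$, and let $m'$ be optimal at $x$ in the smoothest metric.

On $\mathcal B(x,h)\cap[0,1]^d$, the difference $\bar\Phi_m-\bar\Phi_{m'}$ is within $\epsilon_j$ of a polynomial $q$ with $q(x)>\Lambda\epsilon_j$. For $\Lambda$ large, (F1) shows that $\{|q|\le\epsilon_j\}$ fills at most a fraction $c_0/2$ of the ball. Hence $\bar\Phi_m\ne\bar\Phi_{m'}$ on a subset of the ball with $P_X$-mass at least $ch^d$.

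On this subset one of $m,m'$ has a positive gap. By (F2), both gaps are at most $Ch^{\min(\bar\gamma,1)}$. So $0<\bar\Delta\le Ch^{\min(\bar\gamma,1)}$ there.

Choose one such ball for each cube. These balls have bounded overlap, so the margin condition bounds their number by $Ch^{\alpha\min(\bar\gamma,1)-d}=Ch^{-D}$. ∎

### A.3 The upper bound for plug-in routers

Summing the margin condition over dyadic shells gives, for $a>0$,
$$\int_{\Delta_\mu>0}\min\{1,(a/\Delta_\mu)^{1+\alpha}\}\,dP_X\le Ca^\alpha.\tag{4}$$

*Proof of Theorem 3.6(a).* Let $e=\sum_{k\le K_1}\mu_ke_k$ and $t=t(\mu)$. We may assume $t>0$. The gap of $\hat g_\mu$ is at most $2e\,\mathbf 1\{0<\Delta_\mu\le2e\}$.

Let $\theta=0$. Lemma A.1(3) gives $\mathbb Ee(x)^q\le C_qt^q$. Where $\Delta_\mu(x)>0$, the expected gap is therefore at most $Ct\min\{1,(t/\Delta_\mu(x))^{1+\alpha}\}$. Now apply (4).

Let $\theta=1$. Splitting according to whether $e\le2t$ gives
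$$\mathbb E\,\mathcal E_P(\mu,\hat g_\mu)\le4t\,P_X\{0<\Delta_\mu\le4t\}+4\sum_{k\le K_1}\mathbb E(\mu_ke_k-t_k)_+ .$$
The first term is at most $Ct^{1+\alpha}$. Lemma A.1(2) with $w=t_k^\alpha$ bounds the $k$-th summand by $Ct_k^{1+\alpha}$. ∎

*Proof of Theorem 3.6(c).* Comparing $\tilde g(x)$ with a member of $S(x)$ gives $\sum_k\delta_{k,\tilde g}/s_k\le2K\xi$. All terms are nonnegative, and by Lemma 3.4 they vanish together. Hence
$$\delta_{k,\tilde g}\le2K\xi s_k\,\mathbf 1\{0<\bar\Delta\le2K\xi\bar s\}.$$
Apply the Cauchy–Schwarz and Markov inequalities with Lemma A.1(3). Where $\bar\Delta(x)>0$, the expectation is at most $Ca_k\min\{1,(\bar a/\bar\Delta(x))^{1+\alpha}\}$. Apply (4) and sum with weights $\mu_k$. ∎

### A.4 The upper bound for PRUNE

We prove Theorem 3.6(b). At the cost of constants, assume that $n\ge2$ and that we have two independent samples of size $n$. In this subsection $\lesssim$ hides factors $C_M(\log2n)^C$.

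**Step 1: candidates.** Compute $\hat\Phi$ and $s_k$ from the first sample. Choose $u=C\sqrt{\log n}$ so that $\mathbb P\{\xi(X)>u\}\le1/n$. Let
$$A_0(x)=\{m:\ \hat\Phi_{m,k}(x)-\min_{m'}\hat\Phi_{m',k}(x)\le2us_k(x)\ \text{for all }k\},$$
replaced by $[M]$ if it is empty. Let $\mathcal G$ be the set of support points at which $\xi\le u$ and the conclusion of Lemma 3.4 holds. Then $\mathbb P\{X\notin\mathcal G\}\le1/n$, and on $\mathcal G$,
$$S\subseteq A_0,\qquad \delta_{k,m}\le4us_k\quad\text{for all }m\in A_0\text{ and all }k.\tag{5}$$

**Step 2: schedules.** Let $j_k=\lfloor\log_2(1/h_k^\star)\rfloor$ if $h_k^\star\le\bar h$, and $j_k=0$ otherwise. Put $J=\max_kj_k\le C\log n$ and $w_j=\min(2^{-j},\bar h)^b$. Then
$$w_{j_k}a_k(w_{j_k})\lesssim R_k,\qquad \frac{2^{jD}}n\le\sqrt{\frac{w_j2^{jD}}n}\le R_k\quad(1\le j\le j_k).\tag{6}$$
The first bound follows from Lemma A.2, because $\min(2^{-j_k},\bar h)$ is within a factor $2$ of $\min(h_k^\star,\bar h)$. For the second, $h=\min(2^{-j},\bar h)$ lies in $[h_k^\star,\bar h]$. So the square root is at most $V(h)$, which is at most both $R_k$ and $U_k(h)\le w_j$. In particular $2^{jD}/n\le w_j$.

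By (F2), there is a set $\mathcal T_j$ of at most $e^{Cj}$ polynomials with the following property. On each cube of side $2^{-j}$, every $[0,1]$-valued $(\bar\gamma,L)$-Hölder function is within $\epsilon_j$ of a member of $\mathcal T_j$.

A *rule of level $j$* lists at most $C_12^{jD}$ dyadic cubes of side $2^{-j}$, each with polynomials $q_1,\dots,q_M\in\mathcal T_j$. It *marks* model $m$ at $x$ if $x$ lies in a listed cube and $q_m(x)-\min_{m'}q_{m'}(x)>2\epsilon_j$.

A *schedule* $\mathbf A$ consists of one rule for each level $1,\dots,J$. It defines nonempty sets $A_0(x)\supseteq\dots\supseteq A_J(x)$: level $j$ deletes the marked models, unless that would delete them all, in which case it does nothing. The first $j$ rules can be chosen in at most $e^{H_j}$ ways, where $H_j=C_M2^{jD}\log^2(2n)$.

Define the loss of a schedule in metric $k$ by
$$\mathcal L_k(\mathbf A)=\int\sum_{m\in A_{j_k}(x)}\delta_{k,m}(x)\,dP_X(x).$$
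Since the sets are nested, $\mathcal L_k(\mathbf A)$ bounds the excess risk in metric $k$ of the router $\min A_J(x)$.

**Step 3: comparisons.** For two schedules put
$$f_{k,j}(X,Y)=\sum_{m\in A_j(X)\setminus A'_j(X)}\big(Y_{m,k}-Y_{\min A'_j(X),\,k}\big).$$
Condition on the first sample, and let $P_n$ be the empirical measure of the second. Set $\Psi_k(\mathbf A,\mathbf A')=Pf_{k,j_k}$ and $\hat\Psi_k(\mathbf A,\mathbf A')=P_nf_{k,j_k}$. Given $X$, each summand has mean $\delta_{k,m}-\delta_{k,\min A'_j}$. Therefore
$$\mathcal L_k(\mathbf A)-(M+1)\mathcal L_k(\mathbf A')\le\Psi_k(\mathbf A,\mathbf A')\le\mathcal L_k(\mathbf A).\tag{7}$$

Let $E_j(\mathbf A)=\{x:A_j(x)\ne A_{j-1}(x)\}$. We have $f_{k,0}=0$. The increment $f=f_{k,j}-f_{k,j-1}$ depends only on the first $j$ rules of the two schedules, and vanishes outside $E=E_j(\mathbf A)\cup E_j(\mathbf A')$. Assumption 3.1 gives $P|f|^q\le q!\,C_M^qP_X(E)$ for integers $q\ge2$.

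Apply Bernstein's inequality and a union bound. With probability at least $1-1/n$, for all $j$, $k$, $\mathbf A$ and $\mathbf A'$,
$$|(P_n-P)f|\le C_M\Big(\sqrt{\frac{P_X(E)H_j}n}+\frac{H_j}n\Big),\qquad P_X(E_j(\mathbf A))\le2P_n(E_j(\mathbf A))+\frac{CH_j}n.$$
Define the penalty
$$\pi_k(\mathbf A)=C_M\sum_{j=1}^{j_k}\Big(\sqrt{\frac{P_n(E_j(\mathbf A))H_j}n}+\frac{H_j}n\Big),$$
with a large enough constant. Summing the increments shows that, on the same event,
$$|\hat\Psi_k(\mathbf A,\mathbf A')-\Psi_k(\mathbf A,\mathbf A')|\le\pi_k(\mathbf A)+\pi_k(\mathbf A').\tag{8}$$

**Step 4: selection.** Define
$$\Gamma_k(\mathbf A)=\pi_k(\mathbf A)+\max_{\mathbf A'}\{\hat\Psi_k(\mathbf A,\mathbf A')-\pi_k(\mathbf A')\}.$$
PRUNE chooses $\hat{\mathbf A}$ to minimize $\max_k\Gamma_k(\mathbf A)/R_k$, and routes $x$ to $\min\hat A_J(x)$.

For any schedule $\mathbf A^*$, (7) and (8) give
$$\Gamma_k(\mathbf A^*)\le\mathcal L_k(\mathbf A^*)+2\pi_k(\mathbf A^*),\qquad \Gamma_k(\hat{\mathbf A})\ge\mathcal L_k(\hat{\mathbf A})-(M+1)\mathcal L_k(\mathbf A^*)-2\pi_k(\mathbf A^*).$$
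Hence, for every $k$,
$$\frac{\mathcal L_k(\hat{\mathbf A})}{R_k}\le\sum_l\frac{(M+2)\mathcal L_l(\mathbf A^*)+4\pi_l(\mathbf A^*)}{R_l}.\tag{9}$$

**Step 5: a good schedule.** Let $\mathbf A^*$ list all cubes at level $1$, and the cubes of Lemma A.3 at each level $j\ge2$. On each listed cube, let $q_m$ approximate $\bar\Phi_m$ within $\epsilon_j$. Such a rule never marks an optimal model. In a listed cube it marks every model with $\bar\delta_m>4\epsilon_j$. By induction, on $\mathcal G$,
$$S\subseteq A_j^*\subseteq\{m:\bar\delta_m\le\Lambda\epsilon_j\}\qquad(j\ge1).\tag{10}$$

Let $\Omega_j=\{X\in\mathcal G,\ A_j^*(X)\ne S(X)\}$. We claim that $\mathbb P(\Omega_j)\lesssim w_j$ for $0\le j\le J$. By (5), $\Omega_j$ implies $0<\bar\Delta(X)\le4u\bar s(X)$. Lemma A.1 gives $\mathbb P\{\bar s(X)>C_M\bar h^{\bar\gamma}\}\lesssim\bar h^b$. For $\theta=0$ this is part 3. For $\theta=1$ it is part 2, since $\bar h^{-(2\bar\gamma+d)}/n=\bar h^b$. The margin condition now gives $\mathbb P(\Omega_j)\lesssim\bar h^b$. For $j\ge1$, (10) and the margin condition also give $\mathbb P(\Omega_j)\lesssim2^{-jb}$. This proves the claim.

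By (5), Lemma A.1 and (6),
$$\mathbb E\mathcal L_k(\mathbf A^*)\le4uM\,\mathbb E[s_k(X)\mathbf 1_{\Omega_{j_k}}]+M/n\lesssim w_{j_k}a_k(w_{j_k})+1/n\lesssim R_k .$$
For $\theta=1$ the middle step uses $s_k\le a_k(w)+(e_k-a_k(w))_+$ with $w=w_{j_k}$.

For $1\le j\le j_k$ we also have $\mathbb EP_n(E_j(\mathbf A^*))\le\mathbb P(\Omega_{j-1})+1/n\lesssim w_j$. Jensen's inequality and (6) give $\mathbb E\pi_k(\mathbf A^*)\lesssim R_k$.

So the right side of (9) has expectation $\lesssim1$. The event on which (8) fails adds at most $1/n\le R_k$ to the excess risk. The expected excess risk in metric $k$ is therefore $\lesssim R_k$. Lemma 3.4 allows us to sum with weights $\mu_k$. ∎

### A.5 The lower bound

All our families have the following form. Fix $P_X$, a baseline $\Phi^0$, a set $\Sigma\subseteq[M]$ with $|\Sigma|\ge2$, and finitely many disjoint windows $W_i$. Let $\psi_{i,l}\ge0$ be supported in $W_i$, with $\psi_{i,l}=0$ for known metrics. For a sequence $\sigma$ with entries $\sigma_i\in\Sigma$, put
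$$\Phi^\sigma_{m,l}=\Phi^0_{m,l}-\sum_i\psi_{i,l}\,\mathbf 1\{\sigma_i=m\}.$$
Given $X$, the learned entries of $Y$ are independent Bernoulli variables with these means. Perturbations will carry a small constant $\kappa$, depending only on $d,K,\alpha,L$ and the $\gamma_l$. All means, including the baseline, will lie in $[1/4,3/4]$.

**Lemma A.4.** *Suppose that $36\,n\sum_l\int\psi_{i,l}^2\,dP_X\le\log|\Sigma|$ for every $i$. Suppose also that, for every $\sigma$, each model other than $\sigma_i$ has $\mu$-gap at least $\varepsilon$ on a fixed set $Z_i'\subseteq W_i$. Then every algorithm has expected excess risk at least $\frac\varepsilon4\sum_iP_X(Z_i')$ for some $\sigma$.*

*Proof.* This is Fano's argument, applied at each query. Draw $\sigma$ uniformly. Fix $x\in Z_i'$ and all coordinates except $\sigma_i$. Let $Q$ be the law of the sample with the $i$-th perturbation removed.

Bernoulli laws with means $p,q\in[1/4,3/4]$ have divergence $\mathrm{kl}(p\|q)\le6(p-q)^2$. So for each $\sigma_i$, the law of the sample has divergence at most $\frac16\log|\Sigma|$ from $Q$. Under $Q$, the event $\hat g(x)=\sigma_i$ has probability at most $1/|\Sigma|$.

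For every integer $s\ge2$ we have $\mathrm{kl}(3/4\,\|\,1/s)>\frac16\log s$. Indeed, the left side exceeds $0.13$ for $s=2$, and exceeds $\frac34\log s-0.57$ for $s\ge3$. By data processing, $\mathbb P\{\hat g(x)=\sigma_i\}\le3/4$. Integrate over $x$. ∎

**The grid design.** Let $0<w\le1$, $\varrho=w^{(1-\theta)/d}$ and $0<h\le C\varrho$. Divide $[0,\varrho/4]^d$ into $\lceil\varrho/h\rceil^d$ equal cubes $W_i$, whose side is comparable to $h$. Let $Z_i$ be the concentric closed cube with half the side. Put $Z=\bigcup_iZ_i$ and $O=[0,1]^d\setminus[0,\varrho/2)^d$.

Let $P_X$ put mass $w/2$ uniformly on $Z$ and the rest uniformly on $O$. The density is $8^dw^\theta/2$ on $Z$ and lies in $[1/2,2]$ on $O$. Also $P_X(W_i)\le w^\theta h^d$.

The support is regular, with a constant depending only on $d$. For $x\in Z$, the set $Z$ fills a fixed fraction of $\mathcal B(x,r)$ when $r\le\varrho$, and $O$ does so when $\varrho\le r\le1$. Each point of $O$ lies in a cube of side $1/2$ contained in $O$.

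Let $\varphi_i$ be rescaled copies of one smooth $[0,1]$-valued bump, equal to $1$ on $Z_i$ and supported inside $W_i$.

*Proof of Theorem 3.5(a).* Choose $k\le K_1$ to maximize $t_k$. Write $t=t_k\ge t(\mu)/K$, and assume $t>0$. For a weight $\nu$, let $\nu_+=\sum_{l\le K_1}\nu_l$.

Put $\lambda=1$ if $\theta=1$, and $\lambda=\min(1,2\mu_+)$ if $\theta=0$. So $\lambda<1$ only when known metrics carry most of the weight. Set
$$\tau=t/\lambda\le1,\qquad w=\tau^\alpha,\qquad a=t/\mu_k=a_k(w),\qquad h=a^{1/\gamma_k}.$$

We use the grid design, and first check that $h\le C\varrho$ and $\tau\le\varrho^{\bar\gamma}$. Both are clear if $\theta=1$. If $\theta=0$, then $\tau\ge\bar a/(2K)$, and $\alpha\bar\gamma\le d$ gives
$$h^d\le\bar a^{\,d/\bar\gamma}\le\bar a^{\,\alpha}\le(2K)^\alpha\varrho^d,\qquad \varrho^{\bar\gamma}=\tau^{\alpha\bar\gamma/d}\ge\tau.$$

*The family.* Take $\Sigma=[M]$, $\psi_{i,k}=\kappa a\varphi_i$, and $\psi_{i,l}=0$ for $l\ne k$. The baseline is $1/2$ for every model except the guard, model $1$.

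Fix a smooth function $\zeta$ with $\zeta(y)=4y_1$ on $[0,1/4]^d$ and $\zeta(y)=0$ for $\|y\|\ge1/2$. Let $F$ be the distribution function of the first coordinate of $X$ given $X\in Z$. Let $\omega=0$ off $Z$, and on $Z$ let
$$\omega(x)=F(x_1)^{1/\alpha}+16\cdot\mathbf 1\{F(x_1)>\lambda^\alpha\}.$$
The baseline of the guard is
$$\Phi^0_{1,l}(x)=\tfrac12-\tfrac{\kappa\tau}4\zeta(x/\varrho)\quad(l\le K_1),\qquad \Phi^0_{1,l}(x)=\tfrac12-\tfrac{\kappa\tau}4\omega(x)\quad(l>K_1).$$
By (F3), Assumption 3.1 holds for small $\kappa$.

All models tie on $O$. On $Z_i$, at weight $\nu$, the risk of model $\sigma_i$ is lowered from $1/2$ by $\kappa\nu_ka$. The risk of the guard is lowered by
$$G_\nu(x)=\tfrac{\kappa\tau}4\{\nu_+\zeta(x/\varrho)+(1-\nu_+)\omega(x)\}\ge0.$$
If $\sigma_i=1$, the two amounts add.

*Margin at $\mu$.* The set $Z'=Z\cap\{F(x_1)\le\lambda^\alpha\}$ has mass $t^\alpha/2$. On it $\omega\le\lambda$, and $\mu_+\le\lambda$, so $G_\mu\le\kappa t/2$. Since $\kappa\mu_ka=\kappa t$, model $\sigma_i$ wins on $Z'\cap Z_i$ by at least $\kappa t/2$.

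If $Z\setminus Z'$ is nonempty, then $\mu_+<1/2$. On that set $G_\mu\ge2\kappa\tau$, so the guard wins by at least $\kappa\tau$. Therefore
$$P_X\{0<\Delta_\mu\le s\}\le t^\alpha\mathbf 1\{s\ge\kappa t/2\}+\tau^\alpha\mathbf 1\{s\ge\kappa\tau\}\le Cs^\alpha ,$$
and the family lies in $\mathcal P_\mu$.

*Margin at every $\nu$ when $\alpha\le1$.* Given $X\in Z$, the variable $\zeta(X/\varrho)$ has density at most $2$. So if $F(x_1)$ increases by $y\in(0,1]$ between two points of $Z$, then $\zeta$ increases by at least $y/2\ge y^{1/\alpha}/2$. Since $1/\alpha\ge1$, $\omega$ increases by at least $y^{1/\alpha}$. Thus $G_\nu$ increases by at least $\kappa\tau y^{1/\alpha}/8$.

As $F(x_1)$ is conditionally uniform, every interval $I$ satisfies
$$P_X(Z\cap\{G_\nu\in I\})\le w\,\big(8|I|/(\kappa\tau)\big)^\alpha=C|I|^\alpha.$$
On $Z$, the event $0<\Delta_\nu\le s$ implies $G_\nu\le s$ or $|G_\nu-\kappa\nu_ka|\le s$. So the family lies in $\mathcal P_{\rm all}$.

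*Conclusion.* We have
$$n\int\psi_{i,k}^2\,dP_X\le\kappa^2nw^\theta a^{1/\beta_k}\le\kappa^2\log M.$$
For $\kappa\le1/6$, Lemma A.4 gives the lower bound $\kappa t^{1+\alpha}/16$. ∎

*Proof of Theorem 3.5(b).* It suffices to prove the bound $c\mu_kR_k$ for each $k$, and then take the largest. Let $h\in[\min(h_k^\star,\bar h),\bar h]$ attain the maximum in Lemma A.2.

**Case 1: $\theta=1$ or $\bar\gamma\le1$.** Here $b+D=\theta b+d$ and $h_k^\star=n^{-1/(2\gamma_k+d+\theta b)}\le\bar h$. Use the grid design with $w=h^b$, for which $h\le\varrho$. Put $v=(nw^\theta h^d)^{-1/2}$. Since $h_k^\star\le h\le\bar h$,
$$h^{\bar\gamma}\le v\le h^{\gamma_k},\qquad wv=V(h)=R_k.$$

Take $\Phi^0\equiv1/2$, $\Sigma=\{1,2\}$, $\psi_{i,k}=\kappa v\varphi_i$, and $\psi_{i,l}=\kappa h^{\bar\gamma}\varphi_i$ for $l\ne k$. Smoothness follows from (F3).

On $Z_i$, model $\sigma_i$ wins in every metric by at least $\kappa h^{\bar\gamma}$. The set $Z$ has mass at most $(h^{\bar\gamma})^\alpha$, and all models tie on $O$. So the margin condition holds at every weight. Finally, $n\sum_l\int\psi_{i,l}^2\,dP_X\le K\kappa^2$. Lemma A.4 gives the lower bound $\kappa\mu_kR_k/8$.

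**Case 2: $\theta=0$, $\bar\gamma>1$ and $M\ge3$.** Now $1<\alpha<b\le d$, so $D=d-\alpha$ lies in $(0,d-1)$. Also $1\le(b+D)/d\le\bar\gamma$. Put
$$\rho=\max\{h^{(b+D)/d},\ n^{-1/(2\gamma_k+d)}\},\qquad v=(n\rho^d)^{-1/2},\qquad I=\lfloor h^b/\rho^d\rfloor .$$
Since $n^{-1/(2\gamma_k+d)}\le\min(h_k^\star,\bar h)\le h\le\bar h$, we get
$$h^{\bar\gamma}\le\rho\le h,\qquad h^{\bar\gamma}\le v\le\rho^{\gamma_k},\qquad 1\le I\le h^{-D},\qquad h^bv=R_k.\tag{11}$$

*A Cantor set.* Let $\chi=2^{-(d-1)/D}<1/2$. Take the product of $d-1$ Cantor sets in $[1/4,3/4]$, each built with two pieces of ratio $\chi$. Its generation $g$ consists of $\chi^{-gD}$ disjoint cubes of side $\chi^g/2$.

Take the first $g\ge0$ with $\chi^g\le h$, and choose $I$ of the lower corners of these cubes, $y_1,\dots,y_I$. They are at least $\chi h/2$ apart. For every $r\le1$, they can be covered by $Cr^{-D}$ balls of radius $r$.

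*The design.* Write $x=(1/2+z,y)$ with $y\in\mathbb R^{d-1}$. Put $c_1=\chi/16$ and $x_i=(1/2-2c_1\rho,\ y_i)$. Define islands, windows and truncated cones by
$$Z_i=\mathcal B(x_i,c_1\rho),\qquad W_i=\mathcal B(x_i,2c_1h),\qquad O_i=\{c_1\rho\le z\le1/4,\ \|y-y_i\|\le z\}.$$
The windows are disjoint, while the cones may overlap. Let $P_X$ be uniform on the union of all $Z_i$ and $O_i$. This set lies in $[0,1]^d$, and each cone has volume at least $c$, so the density is between $1$ and $C$.

We check regularity. Each $O_i$ is convex with diameter at most $1$. For $x\in O_i$ and $r\le1$, the set $O_i\cap\mathcal B(x,r)$ contains $x+r(O_i-x)$, which has volume at least $cr^d$. For $x\in Z_i$ and $r\le8c_1\rho$, the island itself fills a fixed fraction of the ball. For larger $r$, the ball contains a ball of radius $r/2$ centered in $O_i$.

The covering bound and the choice of $I$ give
$$P_X\Big(\bigcup_iO_i\cap\{z\le r\}\Big)\le Cr^{-D}r^d=Cr^\alpha,\qquad ch^b\le P_X\Big(\bigcup_iZ_i\Big)\le Ch^b.\tag{12}$$

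*The family.* Take $\Sigma=\{2,3\}$. The guard has baseline $\Phi^0_{1,l}=1/2-2\kappa z/c_1$ in every metric, and all other baselines are $1/2$. Fix a smooth $[0,1]$-valued $\varphi$, equal to $1$ on $\mathcal B(0,1)$ and supported in $\mathcal B(0,2)$. Set
$$\psi_{i,k}(x)=\kappa v\,\varphi\Big(\frac{x-x_i}{c_1\rho}\Big),\qquad \psi_{i,l}(x)=\kappa h^{\bar\gamma}\varphi\Big(\frac{x-x_i}{c_1h}\Big)\quad(l\ne k).$$
Assumption 3.1 follows from (11) and (F3).

*Margin at every weight.* On $Z_i$ we have $z<0$. So model $\sigma_i$ wins in every metric by at least $\kappa h^{\bar\gamma}$, and in metric $k$ by at least $\kappa v$.

On the cones every $\psi_{i,k}$ vanishes, and $z/c_1\ge\rho\ge h^{\bar\gamma}$. So the guard wins there in every metric by at least $\kappa z/c_1$. By (12), for every weight $\nu$,
$$P_X\{0<\Delta_\nu\le s\}\le Cs^\alpha+Ch^b\,\mathbf 1\{s\ge\kappa h^{\bar\gamma}\}\le Cs^\alpha .$$
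Hence the family lies in $\mathcal P_{\rm all}$.

*Conclusion.* Since $h\le\bar h$,
$$n\sum_l\int\psi_{i,l}^2\,dP_X\le C\kappa^2n\,(v^2\rho^d+h^{2\bar\gamma+d})\le C\kappa^2 .$$
For small $\kappa$, Lemma A.4 and (12) give the lower bound $c\mu_kvh^b=c\mu_kR_k$. ∎
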